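# A short proof of clustering consistency with Dirichlet process mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dirichlet process mixture sorts a sample into clusters, and one may ask whether their number settles on the true one when the data come from a finite mixture. Ascolani, Lijoi, Rebaudo and Zanella gave a positive answer for separated mixtures of location kernels with bounded support. They required the prior on the concentration parameter to be polynomial near the origin and to have light enough tails. We give a short, self-contained proof of their theorem. It rests on one estimate for the prior probability that the sample visits the supports of the true components with given frequencies, and it needs no asymptotic rates for the concentration parameter. The argument also yields the exact condition on the prior: consistency holds if and only if zero lies in its support.

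**Key Words:** Bayesian nonparametrics; Concentration parameter; Number of clusters; Posterior consistency; Random partition.

## 1 Introduction

Mixing a density kernel against a Dirichlet process (Ferguson, 1973; Lo, 1984) gives a standard Bayesian model for heterogeneous data. Observations that share a latent parameter form a cluster, so the model provides a posterior distribution for the number of clusters. If the population has finitely many components, one would like this distribution to find their number.

Miller and Harrison (2013, 2014) showed that it generally fails to do so when the concentration parameter $\alpha$ is fixed. In applications, however, $\alpha$ is often given a prior (Escobar and West, 1995). Ascolani, Lijoi, Rebaudo and Zanella (2023), henceforth ALRZ, discovered that this can restore consistency. Their main theorem concerns location kernels with bounded support and true components whose supports are disjoint. Its proof, the only one we know, balances two rates. A likelihood term is bounded by a multiple of $(\log n)^{1/2}$, and conditional moments of $\alpha$ are shown to be $O(1/\log n)$, with constants tracked across all orders.

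Here we prove the theorem without either rate. A change of measure reduces it to a bound on a prior predictive probability, and a pigeonhole argument gives that bound. The prior on $\alpha$ then enters through a single use of Fatou's lemma. Consequently it needs no density and no moments, only some mass arbitrarily close to zero. The proof also accounts for clusters that mix observations from different true components, a case that the original argument omits. Section 5 compares the two proofs and records the ideas we have borrowed.

## 2 The model and its random partition

We consider the model

$$
X_i\mid\theta_i\overset{\text{ind}}{\sim}k(\cdot\mid\theta_i),\qquad
\theta_i\mid\tilde P\overset{\text{iid}}{\sim}\tilde P,\qquad
\tilde P\mid\alpha\sim \mathrm{DP}(\alpha,Q_0),\qquad
\alpha\sim\pi, \tag{1}
$$

where $\pi$ is a probability measure on $(0,\infty)$. Probabilities under (1) are written $\mathrm{pr}$. The ties among $\theta_1,\dots,\theta_n$ define a partition of $\{1,\dots,n\}$, whose number of blocks is $K_n$. For diffuse $Q_0$, a partition $A$ with $|A|$ blocks has probability (Antoniak, 1974)

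$$
\mathrm{pr}(A\mid\alpha)=\frac{\alpha^{|A|}}{\alpha^{(n)}}\prod_{S\in A}(|S|-1)!,
\qquad \alpha^{(n)}=\alpha(\alpha+1)\cdots(\alpha+n-1). \tag{2}
$$

Given $A$ and $\alpha$, the blocks receive independent parameters from $Q_0$. The posterior probability of $A$ given $X_{1:n}=x_{1:n}$ is therefore proportional to the joint density

$$
W_A(x_{1:n})=\mathrm{pr}(A)\prod_{S\in A}m(x_S),
\qquad m(x_S)=\int\prod_{i\in S}k(x_i\mid\theta)\,Q_0(\mathrm d\theta), \tag{3}
$$

where $\mathrm{pr}(A)=\int\mathrm{pr}(A\mid\alpha)\,\pi(\mathrm d\alpha)$. These are the only facts about the Dirichlet process that we use.

The data are independent draws from a distribution $P$ with density

$$
\sum_{j=1}^t p_j\,k(x\mid\theta_j^*),\qquad p_j>0,\quad \sum_{j=1}^t p_j=1, \tag{4}
$$

and $P^{(\infty)}$ is the law of the whole sequence. Consistency means that $\mathrm{pr}(K_n=t\mid X_{1:n})\to1$ in $P^{(\infty)}$-probability.

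## 3 Main consistency result

### 3.1 Location families with bounded support

Let $k(x\mid\theta)=g(x-\theta)$ for a density $g$ on $\mathbb R$. We assume that, for some positive finite constants $\gamma,M,R,U$:

- **B1.** $\gamma\le g\le M$ on an interval $[a,b]$, and $g=0$ outside it.
- **B2.** $g$ is differentiable on $(a,b)$, where $|g'/g|\le R$.
- **B3.** $Q_0$ has a Lebesgue density $q_0\le U$.

The true locations are required to satisfy:

- **C1.** *Complete separation:* $|\theta_j^*-\theta_h^*|>b-a$ whenever $j\ne h$.
- **C2.** *Interior support:* for some $L>0$, we have $q_0\ge L$ on a neighbourhood of each $\theta_j^*$.

These are the hypotheses on $g$, $Q_0$ and $P$ in Theorem 1 of ALRZ. Their statement speaks of strict positivity of $g$ on $[a,b]$ and of the interior support of $Q_0$. In B1 and C2 we give these phrases the precise meaning that ALRZ assign to them, as conditions T1 and T4 of their Section S.5.

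**Theorem 1.** *Let B1–B3 hold, let $t\ge1$, and let $P$ in (4) satisfy C1 and C2.*

*(i) If $\pi\{(0,\epsilon)\}>0$ for every $\epsilon>0$, then, as $n\to\infty$,*

$$
\mathrm{pr}(K_n=t\mid X_{1:n})\to1\quad\text{in }P^{(\infty)}\text{-probability}.
$$

*(ii) Otherwise, and in particular if $\pi$ is a point mass,*

$$
\limsup_{n\to\infty}\mathrm{pr}(K_n=t\mid X_{1:n})<1\quad P^{(\infty)}\text{-almost surely}.
$$

ALRZ state (ii) for point masses. They state (i) under three assumptions: $\pi$ has a density (A1), this density is comparable to a power of $\alpha$ near zero (A2), and the $s$th moment of $\pi$ is $O\{\rho^{-s}\Gamma(\nu+s+1)\}$ for some $\nu>0$ and a large enough $\rho$ (A3). The first two already imply the condition in (i), so Theorem 1 contains both parts of their result.

### 3.2 Specific examples

Part (i) applies to every Gamma prior, whatever its rate, and to log-normal and half-Cauchy priors. It also covers the Stirling-gamma prior with a fixed reference sample size, which violates A3 (Zito et al., 2023, Section S5.1). Taking $t=1$ with uniform $g$ and $q_0$ recovers Theorem 2 of ALRZ without its requirement $\rho\ge38$.

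The next example shows that C2 cannot be replaced by a purely topological notion of interior support. It plays no part in the proof of Theorem 1.

**Proposition 1.** *Let $g$ be uniform on $[0,1]$, let $\pi$ be uniform on $(0,1)$, and let $q_0(\theta)\propto\exp(-1/\theta^2)$ on $[-1,1]$. Take $t=1$ and $\theta_1^*=0$, an interior point of the topological support of $Q_0$. Then $\mathrm{pr}(K_n=1\mid X_{1:n})\to0$ in $P^{(\infty)}$-probability.*

## 4 Method of proof

### 4.1 The role of the prior predictive distribution

Assume B1–B3, C1 and C2. Write $I_j=[\theta_j^*+a,\theta_j^*+b]$ for the support of the $j$th component, and set $I=\bigcup_j I_j$. Fix $\delta\in(0,(b-a)/2)$ so small that distinct intervals $I_j$ are more than $\delta$ apart and $q_0\ge L$ on each $[\theta_j^*-\delta,\theta_j^*+\delta]$.

The expectation of a likelihood ratio under the true law is the probability that the model assigns to the true support. The following lemma controls this probability, and it is the main step of the proof.

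**Lemma 1.** *There is $D<\infty$ such that, for all $\alpha\ge1$ and all positive integers $n_1,\dots,n_t$ with sum $n$,*

$$
H(\alpha):=\mathrm{pr}\big(\text{exactly } n_j \text{ of } X_1,\dots,X_n \text{ lie in } I_j \text{ for every } j\mid\alpha\big)\le D\prod_{j=1}^t n_j^{-2}.
$$

### 4.2 The likelihood of the true partition

Under $P^{(\infty)}$ we may write $X_i=\theta^*_{z_i}+Y_i$. Here the labels $z_i$ have probabilities $p_1,\dots,p_t$, the $Y_i$ have density $g$, and all these variables are independent. Let $P_z$ and $E_z$ denote probability and expectation given $z=(z_1,z_2,\dots)$, and define

$$
C_j=\{i\le n:z_i=j\},\qquad n_j=|C_j|,\qquad f_z(x_{1:n})=\prod_{i=1}^n g(x_i-\theta^*_{z_i}).
$$

Thus $f_z$ is the density of $X_{1:n}$ under $P_z$. The next lemma says that integrating out the location of $C_j$ reduces the likelihood by a factor of order at most $n_j$.

**Lemma 2.** *Suppose that every $n_j\ge1$, and let*

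$$
\Lambda_n=\frac{\prod_{j=1}^t n_j\,m(X_{C_j})}{f_z(X_{1:n})}.
$$

*Then $P_z\{\Lambda_n<(L\eta e^{-R\eta})^t\}\le tM\eta$ for every $\eta\in(0,\delta)$. In particular, $1/\Lambda_n$ is bounded in $P_z$-probability.*

### 4.3 The role of the concentration parameter

The powers of $n_j$ in the two lemmas match exactly once (2) is taken into account. At $\alpha=1$, the posterior odds of $\{K_n>t\}$ against the true partition are therefore bounded in probability. Each additional block carries a factor $\alpha$ in (2), so for $\alpha\le\epsilon<1$ these odds are at most $\epsilon$ times as large.

Values $\alpha>\epsilon$ are negligible for a different reason. The ratio $\epsilon^{(n)}/\alpha^{(n)}$ diverges on $(0,\epsilon)$, so any prior mass on that interval eventually dominates. The speed at which it does so is irrelevant. Section S.3 makes this outline precise.

## 5 Discussion

The proof in ALRZ goes through thirteen lemmas, a proposition and a corollary. Several of these establish the rate of $E(\alpha^s\mid K_n=t)$ by stochastic ordering and incomplete Gamma functions. That rate is of independent interest, and we do not recover it. Its role in their consistency proof is to absorb the factor $(\log n)^{1/2}$, which Lemma 2 avoids. Lemma 1 replaces their decomposition of partitions by true component, their induction over the number of blocks and their multinomial estimate.

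Dropping that decomposition also closes a gap. Section S.5 of the arXiv version of ALRZ uses the claim that, under C1, only refinements of $\{C_1,\dots,C_t\}$ have positive likelihood. This is true when the locations are more than $2(b-a)$ apart, but not under C1 alone. For instance, take $g$ uniform on $[0,1]$, true locations $0$ and $1.1$, and a standard normal $Q_0$. The points $0.9$ and $1.2$ belong to different components, yet $m(0.9,1.2)=Q_0([0.2,0.9])>0$. Lemma 1 sums over all partitions, so the theorem holds with the separation that ALRZ stated.

Several ingredients come from earlier work. Bounding a posterior numerator in expectation and its denominator from below goes back to Schwartz (1965), and ALRZ proceed in this way too. Our Lemma 2 sharpens the argument of their Lemmas S.5–S.7. The estimate for a block within one component, the passage from partitions to ordered block sizes and the comparison of ascending factorials have counterparts in their Lemmas S.8, 3 and S.3. Bounding a convolution through its largest summand is standard for heavy tails (Foss et al., 2013). Part (ii) is the singleton-splitting argument of Miller and Harrison (2014). All these steps are proved below in the form we need.

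Among related results, Ohn and Lin (2023) let $\alpha$ decrease deterministically with $n$. Ascolani (2026) treats smooth, everywhere positive kernels and shows that $K_n$ grows logarithmically a posteriori when $\alpha$ is fixed and large enough. Our argument uses the bounded support of $g$ in an essential way, and it does not decide what a prior on $\alpha$ achieves for such kernels.

## Supplementary material

Complete proofs follow the references.

---

# Supplementary Materials

## Summary

We prove the two lemmas of Section 4, deduce Theorem 1, and then verify Proposition 1. For a set $J\subset\mathbb R$ we write $k(J\mid\theta)=\int_J k(x\mid\theta)\,\mathrm dx$.

## S.1 Proof of Lemma 1

*Step 1: a single block.* Let $v=(v_1,\dots,v_t)$ be a nonzero vector of nonnegative integers, with sum $|v|$. Draw $\theta\sim Q_0$, and then $|v|$ independent points from $k(\cdot\mid\theta)$. Let $\mu(v)$ be the probability that exactly $v_j$ of them lie in $I_j$ for every $j$.

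Put $w(l)=1/\{2(l+1)^2\}$, so that $\sum_{l\ge0}w(l)<1$. We claim that, for a constant $\kappa$ independent of $v$,

$$
\frac{\mu(v)}{|v|}\le\kappa\prod_{j=1}^t w(v_j). \tag{S.1}
$$

Suppose first that $v$ has a single nonzero entry $v_j=l$, and let $u=|\theta-\theta_j^*|$. If $u>b-a$, then $k(I_j\mid\theta)=0$. Otherwise a piece of length $u$ of the support of $k(\cdot\mid\theta)$ lies outside $I_j$, so $k(I_j\mid\theta)\le1-\gamma u$. In both cases $k(I_j\mid\theta)\le e^{-\gamma u}$, and B3 gives

$$
\frac{\mu(v)}{l}\le \frac{2U}{l}\int_0^\infty e^{-\gamma lu}\,\mathrm du=\frac{2U}{\gamma l^2}.
$$

This suffices, because here $\prod_j w(v_j)\ge2^{-t-2}l^{-2}$.

Suppose next that $v$ has at least two nonzero entries. A value $\theta$ contributes to $\mu(v)$ only if $[\theta+a,\theta+b]$ meets two of the intervals $I_j$. It then covers a gap between consecutive intervals, so $k(I\mid\theta)\le1-\gamma\delta$. Hence $\mu(v)\le e^{-\gamma\delta|v|}$, whereas $\prod_j w(v_j)\ge2^{-t}(|v|+1)^{-2t}$. This proves (S.1).

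*Step 2: bounded $\alpha$.* If $s$ nonnegative integers sum to $N\ge1$, one of them is at least $N/s$. Choose its position, bound its weight by $s^2/N^2$, and sum freely over the other $s-1$ integers. This gives

$$
\sum_{l_1+\dots+l_s=N}\ \prod_{h=1}^s w(l_h)\le\frac{s^3}{N^2}. \tag{S.2}
$$

There are $n!/\prod_h l_h!$ ordered partitions with block sizes $l_1,\dots,l_s$, and each partition with $s$ blocks has $s!$ orderings. By (2) and the conditional independence of the blocks,

$$
H(\alpha)=\frac{n!}{\alpha^{(n)}}\sum_{s\ge1}\frac{\alpha^s}{s!}\sum_{v^1+\dots+v^s=(n_1,\dots,n_t)}\ \prod_{h=1}^s\frac{\mu(v^h)}{|v^h|},
$$

where the vectors $v^h$ are nonzero. Apply (S.1) and then allow zero vectors as well. The inner sum now factorizes over the $t$ coordinates into sums of the form (S.2). Since $n!\le\alpha^{(n)}$ for $\alpha\ge1$,

$$
H(\alpha)\le\Big(\prod_{j=1}^t n_j^{-2}\Big)\sum_{s\ge1}\frac{(\kappa\alpha)^s s^{3t}}{s!}.
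$$

The series is finite and increasing in $\alpha$. The lemma therefore holds on every bounded range $1\le\alpha\le\alpha_0$.

*Step 3: large $\alpha$.* Let $r=\int k(I\mid\theta)\,Q_0(\mathrm d\theta)>0$. The equality $k(I\mid\theta)=1$ forces $[\theta+a,\theta+b]\subset I$, and hence $\theta\in\{\theta_1^*,\dots,\theta_t^*\}$. This set is $Q_0$-null, so $r<1$.

On the event defining $H$, the first observation of every block lies in $I$. Given the partition $A$, this has probability $r^{|A|}$. Since (2) sums to one with $r\alpha$ in place of $\alpha$,

$$
H(\alpha)\le\sum_A r^{|A|}\,\mathrm{pr}(A\mid\alpha)=\frac{(r\alpha)^{(n)}}{\alpha^{(n)}}=\prod_{i=0}^{n-1}\frac{r\alpha+i}{\alpha+i}.
$$

Every factor is nonincreasing in $\alpha$. Take $\alpha_0=2t/(1-r)$, so that $\alpha_0=r\alpha_0+2t$ and the product at $\alpha_0$ telescopes. For all $\alpha\ge\alpha_0$ we obtain

$$
H(\alpha)\le\frac{(r\alpha_0)^{(2t)}}{(r\alpha_0+n)^{(2t)}}\le\frac{\alpha_0^{2t}}{n^{2t}}\le\alpha_0^{2t}\prod_{j=1}^t n_j^{-2}.\qquad\square
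$$

## S.2 Proof of Lemma 2

By B1 and a union bound, outside an event of $P_z$-probability at most $tM\eta$ we have $a+\eta/n_j<Y_i<b$ for all $j$ and all $i\in C_j$. In that case B2 gives, for $0\le u\le\eta/n_j$,

$$
\prod_{i\in C_j}g(Y_i-u)\ge e^{-Rn_ju}\prod_{i\in C_j}g(Y_i)\ge e^{-R\eta}\prod_{i\in C_j}g(Y_i).
$$

Restrict the integral defining $m(X_{C_j})$ to the corresponding values $\theta=\theta_j^*+u$, on which $q_0\ge L$. This yields

$$
n_j\,m(X_{C_j})\ge L\eta e^{-R\eta}\prod_{i\in C_j}g(Y_i).
$$

Multiplying over $j$ completes the proof. $\square$

## S.3 Proof of Theorem 1

**Part (i).** Almost surely, every label occurs infinitely often in $z$. Fix such a $z$, and take $n$ large enough that every $n_j\ge1$. By dominated convergence, it suffices to prove the result in $P_z$-probability.

*Too few clusters.* Almost surely, each interval $[\theta_j^*+a,\theta_j^*+a+\delta]$ eventually contains an observation. These $t$ observations are pairwise more than $b-a$ apart, so any block containing two of them has zero likelihood. Thus $\mathrm{pr}(K_n<t\mid X_{1:n})=0$ for all large $n$.

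*Too many clusters.* Set

$$
V_n=\int\frac{\alpha^t}{\alpha^{(n)}}\,\pi(\mathrm d\alpha),\qquad N_n=\prod_{j=1}^t\frac{n_j!}{n_j^2}.
$$

By (2) and (3), the true partition $\{C_1,\dots,C_t\}$ has weight $V_nN_n\Lambda_nf_z(X_{1:n})$. Keeping only this term in the posterior denominator gives

$$
\mathrm{pr}(K_n>t\mid X_{1:n})\le\frac{T_n}{\Lambda_n},\qquad
T_n=\frac{\sum_{|A|>t}W_A(X_{1:n})}{V_nN_nf_z(X_{1:n})}.
$$

By Lemma 2, it remains to show that $E_z(T_n)\to0$. The density $f_z$ is positive exactly on $I_{z_1}\times\dots\times I_{z_n}$, so

$$
E_z(T_n)=\frac{1}{V_nN_n}\int G_n(\alpha)\,\pi(\mathrm d\alpha),\qquad
G_n(\alpha)=\mathrm{pr}(K_n>t,\ X_i\in I_{z_i}\text{ for all }i\le n\mid\alpha).
$$

For $\alpha\ge1$, exchangeability and Lemma 1 give

$$
G_n(\alpha)\le \frac{\prod_j n_j!}{n!}\,H(\alpha)\le\frac{DN_n}{n!}.
$$

For $\alpha\le1$, compare (2) with its value at $\alpha=1$, for each partition with at least $t+1$ blocks. The law of the data given the partition does not involve $\alpha$, so

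$$
G_n(\alpha)\le\frac{\alpha^{t+1}\,n!}{\alpha^{(n)}}\,G_n(1)\le DN_n\frac{\alpha^{t+1}}{\alpha^{(n)}}.
$$

Fix $\epsilon\in(0,1)$. The last two displays show that $G_n(\alpha)/(DN_n)$ is at most $\epsilon\,\alpha^t/\alpha^{(n)}$ for $\alpha\le\epsilon$, and at most $1/\epsilon^{(n)}$ for $\alpha>\epsilon$. Hence

$$
E_z(T_n)\le D\left\{\epsilon+\frac{1}{\epsilon^{(n)}V_n}\right\}.
$$

For each $\alpha\in(0,\epsilon)$,

$$
\frac{\epsilon^{(n)}}{\alpha^{(n)}}=\prod_{i=0}^{n-1}\Big(1+\frac{\epsilon-\alpha}{\alpha+i}\Big)\to\infty .
$$

Since $\pi\{(0,\epsilon)\}>0$, Fatou's lemma gives $\epsilon^{(n)}V_n\to\infty$. Thus $\limsup_n E_z(T_n)\le D\epsilon$, and letting $\epsilon\to0$ proves (i).

**Part (ii).** Now $\pi\{[\alpha_*,\infty)\}=1$ for some $\alpha_*>0$. For $x\in I_j$, the interval $[x-b,x-a]$ contains $\theta_j^*$ and has length greater than $2\delta$. Therefore

$$
m(x)\ge\gamma\,Q_0([x-b,x-a])\ge\gamma L\delta .
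$$

Let $n>t$ and $x_{1:n}\in I^n$, and let $A$ have $t$ blocks. Take an index $i$ in a block $S$ with $|S|\ge2$, and form $A'$ by moving $i$ to a new singleton block. We have $m(x_S)\le M\,m(x_{S\setminus\{i\}})$. Also $\mathrm{pr}(A')\ge\alpha_*\,\mathrm{pr}(A)/(n-t)$, by (2) and $|S|-1\le n-t$. Hence

$$
W_{A'}(x_{1:n})\ge\frac{c}{n-t}\,W_A(x_{1:n}),\qquad c=\frac{\alpha_*\gamma L\delta}{M}.
$$

Each $A$ admits at least $n-t$ choices of $i$. Each $A'$ arises from at most $t(t+1)$ pairs $(A,i)$, since the pair is determined by the singleton and the block it left. Summing over all pairs gives

$$
t(t+1)\,\mathrm{pr}(K_n=t+1\mid x_{1:n})\ge c\,\mathrm{pr}(K_n=t\mid x_{1:n}).
$$

Almost surely all observations lie in $I$. Thus, for every $n>t$,

$$
\mathrm{pr}(K_n=t\mid X_{1:n})\le\frac{t(t+1)}{t(t+1)+c}<1.\qquad\square
$$

## S.4 Proof of Proposition 1

The one-block partition has weight at most $m(X_{1:n})=Q_0([\max_i X_i-1,\min_i X_i])$. With probability tending to one, this interval lies in $[-n^{-3/4},n^{-3/4}]$. The weight is then $O\{\exp(-n^{3/2})\}$.

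Now split the observations according to whether they exceed $1/2$. With probability tending to one, this gives two nonempty blocks, of sizes $l$ and $n-l$. Their marginal likelihoods are at least $Q_0([-1/2,0])=Q_0([0,1/2])>0$. Since $\alpha^{(n)}\le n!$ on $(0,1)$, this partition has prior probability at least

$$
\frac{(l-1)!\,(n-l-1)!}{3\,n!}\ge\frac{2^{-n}}{3n^2}.
$$

With probability tending to one, therefore, $\mathrm{pr}(K_n=1\mid X_{1:n})=O\{n^2\,2^n\exp(-n^{3/2})\}$, which tends to zero. $\square$
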